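# Which Followers Admit an Approximation Scheme? A Characterization for Concave Value Functions on a Box, under an Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a class of followers and let the leader vary. Each follower has a concave value function on a box, with values at least one, computable approximate supergradients, and at most exponential values and slopes. The leader may use linear constraints and the convex constraints given by the hypograph of that function. Under a nonuniform, almost-everywhere form of the Exponential Time Hypothesis, we prove that a fully polynomial approximation scheme exists if and only if the value function can be approximated, in fully polynomial time, by an explicit minimum of affine functions. For linear followers this characterizes when the bilevel linear program can be solved with an ε-optimal follower in time polynomial in its size and 1/ε. The dual feasible set need not be compact. For approximate linear programming relaxations, the corresponding characterization holds with no complexity hypothesis.

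**Key words:** Bilevel programming; Global optimization; Approximation scheme; Piecewise linear approximation

## 1. Introduction

Bilevel linear programming is strongly NP-hard [10], so it is natural to ask which followers make it tractable. We write the problem as

$$(P)\quad \max\ F(x,u,y)=ax+a'u+by \tag{1}$$

$$\text{s.t.: } (x,u)\in Q,\ \ y \text{ solves } \ \max\{dy: Ax+By\le p,\ y\ge 0\}, \tag{2}$$

where $Q$ is a polyhedron and $u$ collects the leader's variables that do not affect the follower. The follower's optimal value is the concave function

$$v(x)=\min\{w(p-Ax): w\in W\},\qquad W=\{w\ge 0: wB\ge d\}. \tag{3}$$

White and Anandalingam [18] penalize the duality gap. Each $w\in W$ then gives a linear program, and the difficulty is to find the right $w$. Campêlo, Dantas and Scheimberg [5] point out that the primal and dual sets cannot both be bounded, as [18] supposed, and they revise the search for the case of a compact $W$.

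The set $W$ does not depend on the leader. Instead of searching it, one could prepare a list of dual points that approximates (3) everywhere, and try them all. We ask whether a method adapted to the given leader can be essentially faster than such a list.

Known results treat particular structures. Problem (P) is polynomial for a fixed number of follower variables [7], and Buchheim and Duer [4] study its parameterized complexity in the follower's dimensions. It remains NP-hard with one leader variable [16]. Approximation schemes based on discretization exist for nonconvexities of fixed rank [14, 17], and separable concave costs can be replaced by piecewise linear ones [13]. The lists above are related to approximate Pareto sets [15] and their convex version [8]. To our knowledge, these works give no necessary condition for an approximation scheme that applies to an arbitrary class of concave functions.

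We prove that, for followers on a box and under the assumptions of Section 2, a short computable list is both necessary and sufficient. The statement is in the spirit of Grohe's classification of constraint satisfaction problems [9], although the proof is unrelated. Its main step is unconditional: a concave function that needs $\nu$ affine pieces at accuracy $\varepsilon$ can simulate about $\log_2\nu$ binary variables, and the simulation survives inverse polynomial errors.

Section 2 states the results. Section 3 gives a local procedure that takes the place of dual compactness. Section 4 presents the algorithm that builds the list and completes the proofs. Examples and conclusions follow.

## 2. A piecewise linear approach

Let $X=[0,1]^n$. A *majorant* of $v:X\to R$ is an affine function $\ell\ge v$ on $X$. The components $g_j$ of its gradient are its *slopes*.

We consider a class $\mathcal V$ of finitely described functions. Each comes with an integer $L\ge\max\{n,2\}$, written in unary, that bounds the length of its description. Throughout we assume:

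**[C1]** Each $v\in\mathcal V$ is continuous and concave on $X$, and $1\le v\le 2^L$.

**[C2]** A polynomial-time routine, given $v$, a rational $x\in X$ and a rational $\eta\in(0,1]$, returns a majorant $\ell$ with $\ell(x)\le v(x)+\eta$ and $|g_j|\le 2^L$ for all $j$.

By rounding coefficients upward, we may suppose that the length of $\ell$ is polynomial in $L$ and $\log(1/\eta)$, whatever the length of $x$.

A linear follower that is solvable on $X$ satisfies both assumptions once a suitable constant is added to its objective. Here $L$ is polynomial in the length of $(A,B,p,d)$, and the routine returns an optimal vertex in (3). The set $W$ may be unbounded.

Tolerances $\varepsilon$ are reciprocals of positive integers. They are relative, and they amount to additive tolerances when $1\le v\le 2$.

An *ε-cover* of $v$ is a finite set $S$ of majorants such that

$$\min_{\ell\in S}\ell(x)\le(1+\varepsilon)v(x)\quad\text{for all }x\in X. \tag{4}$$

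Let $\nu_v(\varepsilon)$ be its least cardinality.

To treat linear and nonlinear followers together, we use the problem

$$(R)\quad \text{find } z\in Q \text{ with } v(x^0)\le r_0 \text{ and } r_i\le v(x^i),\ \ 1\le i\le q. \tag{5}$$

Here $Q$ is a rational polytope given by inequalities. The pairs $(x^i,r_i)$ are among the coordinates of $z$, and $x^i\in X$ on $Q$. Only the first condition in (5) is nonconvex. For $q=0$, (R) is the threshold version of minimizing $v$ plus a linear function over a polytope. The size of an instance includes $L$.

An *ε-solution* of (R) is a point $z\in Q$ with

$$v(x^0)\le(1+\varepsilon)r_0,\qquad r_i\le(1+\varepsilon)v(x^i),\ \ 1\le i\le q.$$

A *scheme* is an algorithm that returns an ε-solution or correctly reports that no exact solution exists. It is *fully polynomial* if its running time is polynomial in the size and $1/\varepsilon$.

In (P) we require $x\in X$ on $Q$. A point $(x,u,y)$ is *ε-optimal* for (P) if it satisfies the linear constraints of both levels, $(1+\varepsilon)dy\ge v(x)$, and $F(x,u,y)$ is at least the optimal value of (P).

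Since $\mathcal V$ may be arbitrarily sparse, we use the following form of the Exponential Time Hypothesis [12]:

**[H]** There is $c>0$ such that, for all large $k$, Boolean circuits deciding 3-SAT on $k$ variables have size at least $2^{ck}$.

THEOREM 1. *Assume* [C1], [C2] *and* [H]. *The following are equivalent:*

(i) *Problem (R) has a fully polynomial scheme for $v\in\mathcal V$.*

(ii) *An ε-cover of each $v\in\mathcal V$ can be computed in time polynomial in $L/\varepsilon$.*

*For a class of linear followers they are also equivalent to:*

(iii) *For every solvable instance of (P) with follower in the class, an ε-optimal point can be computed in time polynomial in the size and $1/\varepsilon$.*

*Moreover, if a scheme for (R) runs in time $\Gamma(\mathrm{size}/\varepsilon)$, where $\Gamma$ is nondecreasing and $\Gamma(s)\ge s$, then $\nu_v(\varepsilon)\le\Gamma((L/\varepsilon)^D)^D$ for a constant $D$.*

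An *ε-relaxation* of an instance of (R) is a polyhedron that contains all exact solutions and lies in the convex hull of the ε-solutions. Its *extension complexity* is the least number of inequalities in a linear system that projects onto it.

THEOREM 2. *Assume* [C1] *and* [C2]. *All instances of (R) with $v\in\mathcal V$ have ε-relaxations of extension complexity polynomial in the size and $1/\varepsilon$ if and only if $\nu_v(\varepsilon)$ is bounded on $\mathcal V$ by a polynomial in $L/\varepsilon$.*

We first settle the easy implications.

PROPOSITION 1. *Statement* (ii) *implies* (i). *For linear followers,* (ii) *implies* (iii) *and* (iii) *implies* (i). *The 'if' part of Theorem 2 holds.*

*Proof.* Let $S$ be an ε-cover. For each $\ell\in S$ consider the polytope

$$\{z\in Q:\ \ell(x^0)\le(1+\varepsilon)r_0,\ \ r_i\le\ell'(x^i)\text{ for all }\ell'\in S,\ 1\le i\le q\}.$$

Its points are ε-solutions, and each exact solution lies in one of these polytopes. This gives (i). By disjunctive programming [2], the convex hull of their union has extension complexity polynomial in $|S|$ and the size. This gives the assertion about Theorem 2.

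For (iii), maximize $F$ subject to the linear constraints of both levels and $\ell(x)\le(1+\varepsilon)dy$, once for each $\ell\in S$. These programs cover the feasible set of (P). Their recession directions leave $x$ fixed and do not decrease $dy$, so they preserve feasibility in (P). Hence none of the programs is unbounded, and the best solution found is ε-optimal.

Finally assume (iii), and take an instance of (R). Express $r_i\le v(x^i)$ by new leader variables $y^i\ge0$ with $Ax^i+By^i\le p$ and $r_i\le dy^i$. If the resulting polyhedron is empty, there is no exact solution. Otherwise let the follower answer $x^0$ and maximize $r_0-dy$. This instance of (P) is solvable. An ε-optimal point of nonnegative value gives an ε-solution of (R), and one of negative value shows that there is no exact solution. ∎

## 3. A substitute for dual compactness

Fix $v$ and $\varepsilon$, and put

$$\kappa=\frac{\varepsilon}{200nL},\quad \beta=\frac{\varepsilon}{1000n^2},\quad \gamma=\frac{\beta}{60},\quad \rho=\frac{\kappa\gamma}{5},\quad \mu=3\kappa\gamma^2=\frac{\rho\beta}{4}. \tag{6}$$

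The reciprocals of these numbers are polynomial in $L/\varepsilon$. Let $e_j$ be the $j$th unit vector.

Given a point $\bar x$, we look for a majorant that is accurate at $\bar x$ and stays very close to $v$ along $n$ short coordinate segments. Its slopes may be exponentially larger than the values of $v$. We control them by a logarithmic potential, of the kind used in reweighted $\ell_1$ minimization [6].

PROPOSITION 2. *Given a rational $\bar x\in X$, one can compute a scale $\Lambda\in\{2,4,\dots,2^{L+2}\}$, a point $x\in X$ and a majorant $\ell$ of $\tilde v=v/\Lambda$, with slopes $|g_j|\le2^L$, such that:*

(a) *$\tilde v(\bar x)\ge 1/5$, $\ \ell(\bar x)\le1$ and $\ell(\bar x)\le\tilde v(\bar x)+\varepsilon/40$.*

(b) *With $\delta_j=\rho/(1+|g_j|)$, the points $x\pm\delta_je_j$ belong to $X$. At each of them, $\ell\le1$ and $\tilde v\ge\ell-\mu$.*

*The running time is polynomial in $L/\varepsilon$ and the length of $\bar x$. The length of $\ell$ is polynomial in $L/\varepsilon$.*

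*Proof.* All calls to the routine in [C2] use $\eta=\kappa\gamma^2$. Let $\ell^0$ be its answer at $\bar x$, and let $\Lambda$ be the power of two with $\Lambda/4<\ell^0(\bar x)\le\Lambda/2$. From now on divide $v$ and all answers by $\Lambda$. Then $\ell^0(\bar x)\le1/2$ and $\tilde v(\bar x)\ge1/4-\eta\ge1/5$.

The conclusions are invariant under the reflections $x_j\mapsto1-x_j$, so we may suppose $\bar x\in[0,1/2]^n$. Call a majorant *admissible* if its slopes are at least $-4$. A majorant with value at most 1 at some $z\in[0,3/4]^n$ is admissible, because it is positive at every $z+e_j/4$. In particular $\ell^0$ is admissible.

For admissible $\ell$ define

$$\Phi(\ell)=\ell(\bar x)+\kappa\sum_i\ln(g_i+5).$$

Then $\Phi(\ell)\ge\ell(\bar x)>0$. Since $\ln(2^L+5)\le3L$,

$$\Phi(\ell^0)\le\ell^0(\bar x)+3\varepsilon/200. \tag{7}$$

Starting with $\ell^0$, we maintain an admissible $\ell$ with $\Phi(\ell)\le\Phi(\ell^0)$. Set

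$$x=\bar x+\kappa\sum_i\frac{e_i}{g_i+5},\qquad z^{j\pm}=x\pm\frac{\kappa\gamma}{g_j+5}\,e_j .$$

These points lie in $[0,3/4]^n$. By (7), $\ell(z^{j\pm})\le\ell(\bar x)+2\kappa n\le1$.

Call the routine at all $2n$ points $z^{j\pm}$. Suppose that its answer $\ell'$ at one of them, say $z$, satisfies $\ell'(z)\le\ell(z)-2\eta$. Then $\ell'$ is admissible. Write $s_i=(g'_i+5)/(g_i+5)$, and let $c_j=1\pm\gamma$ and $c_i=1$ for $i\ne j$. We have

$$\Phi(\ell')-\Phi(\ell)=(\ell'-\ell)(z)+\kappa\sum_i\big[\ln s_i-c_i(s_i-1)\big].$$

For $s>0$ and $|c-1|\le1/2$,

$$\ln s-c(s-1)\le c-1-\ln c\le(c-1)^2.$$

Therefore $\Phi(\ell')-\Phi(\ell)\le-2\eta+\kappa\gamma^2=-\eta$. We replace $\ell$ by $\ell'$ and repeat. Since $\Phi(\ell^0)\le1$, this happens at most $1/\eta$ times.

At termination, $\tilde v\ge\ell-3\eta=\ell-\mu$ at all points $z^{j\pm}$. By concavity, this inequality holds on the segments $[z^{j-},z^{j+}]$, as does $\ell\le 1$. These segments have midpoint $x$ and half-length at least $\delta_j$, which proves (b). Finally, $\ell(\bar x)\le\Phi(\ell^0)$ and (7) give (a). ∎

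## 4. The algorithm

Given a scheme for (R), we build a cover as follows.

**Step 0:** Set $S=\emptyset$ and $\bar x=0$.

**Step 1:** Apply Proposition 2 at $\bar x$, and add $\Lambda\ell$ to $S$.

**Step 2:** Apply the scheme, with tolerance $\varepsilon/4$ and $q=0$, to

$$Q=\{(x^0,r_0):x^0\in X,\ r_0\ge0,\ (1+\varepsilon)r_0\le\ell(x^0)\text{ for all }\ell\in S\}.$$

**Step 3:** If it reports that there is no exact solution, stop. Otherwise set $\bar x=x^0$ and go to Step 1.

If the algorithm stops, then (4) holds. If it continues, the new point satisfies

$$\ell(\bar x)\ge\frac{1+\varepsilon}{1+\varepsilon/4}\,v(\bar x)\ge(1+\varepsilon/2)\,v(\bar x)\quad\text{for all }\ell\in S. \tag{8}$$

Call a *run* any sequence of executions of Step 1 in which each $\bar x$ satisfies (8) for the current $S$, however the points are chosen. While $S$ is not an ε-cover, continuity provides a rational point that extends the run. Hence **there is a run of length at least $\nu_v(\varepsilon)$**, whether or not an efficient scheme exists.

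We now show that a long run yields many binary vectors that the leader can enforce.

PROPOSITION 3. *For every run of length $J$ there are $G\le3L/\beta$, a set $E\subseteq\{0,1\}^G$ with $|E|\ge J/(2L+4)$, and an instance of (R) of size polynomial in $L/\varepsilon$ with distinguished coordinates $t\in[0,1]^G$, such that:*

(a) *Every $t\in E$ occurs in an exact solution.*

(b) *For every $\varepsilon'$ and every ε′-solution, $\|t-\hat t\|_1\le3G\varepsilon'/\mu$ for some $\hat t\in\{0,1\}^G$.*

*Proof.* We label the steps of the run by comparing their slopes with a grid of thresholds.

*The thresholds.* Let $\varphi(g)=\operatorname{sign}(g)\ln(1+|g|)$. Its inverse has derivative $e^{|s|}$ at $s$. So if $\Delta=|\varphi(g')-\varphi(g)|\le1/4$, then

$$\tfrac23\Delta(1+|g|)\le|g'-g|\le2\Delta(1+|g|). \tag{9}$$

Put $h=\ln(1+\beta)\in[3\beta/4,\beta]$. For an integer $m$, the rational number

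$$\theta_m=\operatorname{sign}(m)\big((1+\beta)^{|m|}-1\big)$$

satisfies $\varphi(\theta_m)=mh$.

At least $J/(L+2)$ steps have the same scale $\Lambda$. Keep only these, and write $\tilde v=v/\Lambda$.

Next we use a shifting argument, as in [11]. A residue modulo $4n$ is *safe* for a step if $|\varphi(g_j)/h-m|\ge1$ for all its slopes $g_j$ and all $m$ in that residue class. Each step has at most $2n$ unsafe residues. So one residue is safe for at least half of the steps, and we keep only those steps.

The *thresholds* are the $\theta_m$ with $m$ in this class and $|m|\le4L/\beta+4n$. They have polynomial length, and each slope of a retained step lies between two consecutive thresholds. By (9) and the monotonicity of $\varphi$, every such slope and every threshold $\theta$ satisfy

$$|g_j-\theta|\,\delta_j\ge\rho\beta/2=2\mu. \tag{10}$$

There are $G\le 2L/\beta+3n\le3L/\beta$ pairs $i=(j,\theta)$ of a coordinate and a threshold. The *label* of a retained step has entry 1 at $(j,\theta)$ if $g_j>\theta$, and 0 otherwise. Let $E$ be the set of labels.

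*The labels are distinct.* Suppose that a step $(\bar x,\ell,g)$ has the same label as an earlier step $(\bar x',\ell',g')$. Then $|\varphi(g_j')-\varphi(g_j)|\le 4nh$, so (9) gives $|g'_j-g_j|\le8n\beta(1+|g_j|)$. We claim that

$$|g'_j-g_j|\,|\bar x_j-\bar x'_j|\le32n\beta. \tag{11}$$

This is immediate if $|g_j|\le1$. If $g_j>1$, then $|g'_j-g_j|\le16n\beta g_j$, and in particular $g'_j\ge g_j/2$. Both majorants are positive on $X$, and $\ell(\bar x),\ell'(\bar x')\le1$. Setting the $j$th coordinate to zero shows that $g_j\bar x_j\le1$ and $g'_j\bar x'_j\le1$. Thus $\bar x_j,\bar x'_j\in[0,2/g_j]$, and (11) follows. The case $g_j<-1$ is symmetric, with $1-x_j$ in place of $x_j$.

By Proposition 2(a) and $\ell\ge\tilde v$, we have $(\ell'-\ell)(\bar x')\le\varepsilon/40$. Summing (11) over $j$ and using Proposition 2(a) again,

$$\ell'(\bar x)\le\ell(\bar x)+\frac{\varepsilon}{40}+32n^2\beta<\tilde v(\bar x)+\frac{\varepsilon}{10}\le\Big(1+\frac\varepsilon2\Big)\tilde v(\bar x).$$

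This contradicts (8). Hence $|E|\ge J/(2L+4)$.

*The instance.* Take variables $x\in X$ and $r\in[0,1]$. For each $i=(j,\theta)$ take variables $t_i,\alpha_i^+,\alpha_i^-\in[0,1]$. Impose

$$\tilde v(x)\le r, \tag{12}$$

$$r_i^+:=r+\theta\alpha_i^++\mu t_i\ \le\ \tilde v(x+\alpha_i^+e_j), \tag{13}$$

$$r_i^-:=r-\theta\alpha_i^-+\mu(1-t_i)\ \le\ \tilde v(x-\alpha_i^-e_j), \tag{14}$$

together with $x\pm\alpha_i^\pm e_j\in X$ and $r_i^\pm\le1$. After multiplying (12)–(14) by $\Lambda$ and introducing coordinates for the affine expressions, this is an instance of (R) of polynomial size.

*Proof of (a).* Take a retained step, its label $t$, and its point $x$ from Proposition 2. Put $r=\tilde v(x)\le\ell(x)\le1$.

If $t_i=1$, choose $\alpha_i^-=0$ and $\alpha_i^+=\delta_j$. Then (14) is an equality. By Proposition 2(b) and (10),

$$1\ge\tilde v(x+\delta_je_j)\ge\ell(x)+g_j\delta_j-\mu\ge r+\theta\delta_j+\mu=r_i^+.$$

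If $t_i=0$, choose $\alpha_i^+=0$ and $\alpha_i^-=\delta_j$, and argue symmetrically.

*Proof of (b).* Since $r,r_i^\pm\le1$ and $\tilde v>0$, an ε′-solution violates each of (12)–(14) by at most $\varepsilon'$. A continuous concave function on $X$ is the infimum of its majorants. So there is a majorant $\ell$ of $\tilde v$, with slopes $g_j$, such that $\ell(x)\le r+2\varepsilon'$.

If $g_j\le\theta$, then (13) gives

$$r+\theta\alpha_i^++\mu t_i-\varepsilon'\le\ell(x)+g_j\alpha_i^+\le r+2\varepsilon'+\theta\alpha_i^+,$$

so $t_i\le3\varepsilon'/\mu$. If $g_j>\theta$, then (14) gives $1-t_i\le3\varepsilon'/\mu$ in the same way. ∎

The set $E$ has no known structure. The next fact turns it into a full cube. It is a form of the covering property of linear hash functions due to Alon et al. [1], and we include a proof using their squaring argument.

PROPOSITION 4. *For every nonempty $E\subseteq\mathbb F_2^G$ there are $k\le G$ with $2^k\ge|E|/(4G+4)$ and a linear map $M$ with $M(E)=\mathbb F_2^k$.*

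*Proof.* Let $m=\lfloor\log_2|E|\rfloor$. Under a random linear map into $\mathbb F_2^m$, the expected number of ordered pairs in $E$ with equal images is at most $|E|+|E|^22^{-m}\le2|E|^22^{-m}$. By Cauchy–Schwarz, some such map covers at least half of $\mathbb F_2^m$.

Suppose that the uncovered set $U\subseteq\mathbb F_2^j$ has density $\lambda$. The average of $|U\cap(U+z)|$ over $z\ne0$ is

$$\frac{|U|(|U|-1)}{2^j-1}\le\lambda^22^j.$$

So in the quotient by a suitable subspace $\{0,z\}$, the uncovered set has density at most $\lambda^2$. After $\lceil\log_2(m+1)\rceil\le m$ quotients its density is at most $2^{-m-1}$, so it is empty. Take $k=m-\lceil\log_2(m+1)\rceil$. ∎

THEOREM 3. *Assume* [C1] *and* [C2], *and write $\sigma=L/\varepsilon$. There is an absolute integer constant $C$ with the following property. For every run of length $J$ there are $k\le\sigma^C$ with $2^k\ge J\sigma^{-C}$, and an instance of (R) of size at most $\sigma^C$ with distinguished coordinates $\xi\in[0,1]^k$, such that:*

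(a) *Every $\xi\in\{0,1\}^k$ occurs in an exact solution.*

(b) *Every ε′-solution has $\|\xi-\hat\xi\|_\infty\le\sigma^C\varepsilon'$ for some $\hat\xi\in\{0,1\}^k$.*

*Proof.* For $s_1,s_2,s_3\in[0,1]$ consider the linear conditions

$$|s_1-s_2|\le s_3\le\min\{s_1+s_2,\ 2-s_1-s_2\}. \tag{15}$$

They hold when $s_1,s_2$ are binary and $s_3=s_1\oplus s_2$. Checking the four cases shows that, for any binary $\hat s_1,\hat s_2$, they imply

$$|s_3-(\hat s_1\oplus\hat s_2)|\le|s_1-\hat s_1|+|s_2-\hat s_2|.$$

Take the instance of Proposition 3 and the map $M$ of Proposition 4. Represent each coordinate of $\xi=Mt$ by a chain of at most $G$ systems (15), using each $t_i$ at most once. Since $M(E)=\mathbb F_2^k$, part (a) follows. Errors add along each chain, so $\|\xi-M\hat t\|_\infty\le\|t-\hat t\|_1$. Part (b) and the numerical bounds now follow from (6) and Propositions 3 and 4. ∎

*Proof of Theorem 1.* Suppose that a scheme runs in time $\Gamma(\mathrm{size}/\varepsilon)$. Take any run of length $J$ and the corresponding instance of Theorem 3.

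Given a 3-CNF formula on $k$ variables, add for each clause the inequality saying that its literals, written as $\xi_i$ or $1-\xi_i$, have sum at least 1. Apply the scheme with $\varepsilon'=1/(4\sigma^C)$.

If the formula is satisfiable, an exact solution exists, so the scheme returns a point. Conversely, if it returns a point, then $\hat\xi$ satisfies the formula, because a violated clause would have sum at most $3/4$.

The function $v$ and the instance of Theorem 3 do not depend on the formula, so they can be hard-wired. We obtain a circuit for 3-SAT on $k$ variables of size $\Gamma(\sigma^{O(1)})^{O(1)}$. By [H], either $k$ is bounded by a constant or $2^{ck}$ is at most this size. In both cases

$$J\le\sigma^C2^k\le\Gamma(\sigma^D)^D \tag{16}$$

for a constant $D$. Since some run has length at least $\nu_v(\varepsilon)$, the last assertion of the theorem follows.

If $\Gamma$ is a polynomial, (16) shows that the algorithm stops after a number of iterations polynomial in $\sigma$. The members of $S$ have polynomial length, so each iteration takes polynomial time. Thus (i) implies (ii). Proposition 1 gives the other implications. ∎

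*Proof of Theorem 2.* Only necessity remains. We use the following theorem of Braun, Fiorini, Pokutta and Steurer [3]. A polyhedron of $k\times k$ matrices $Y$ has extension complexity $2^{\Omega(k)}$ if it contains $\xi\xi^T$ for all $\xi\in\{0,1\}^k$ and satisfies

$$\langle2\operatorname{diag}(\zeta)-\zeta\zeta^T,\,Y\rangle\le2\quad\text{for all }\zeta\in\{0,1\}^k. \tag{17}$$

Apply Theorem 3 to a run of length at least $\nu_v(\varepsilon)$. Add variables $Y_{ij}$ with

$$\max\{0,\xi_i+\xi_j-1\}\le Y_{ij}\le\min\{\xi_i,\xi_j\}.$$

Every binary $\xi\xi^T$ occurs in an exact solution.

With $\varepsilon'=1/(2\sigma^{3C})$, every ε′-solution has $|Y_{ij}-\hat\xi_i\hat\xi_j|\le\sigma^{-2C}$. At $\hat\xi\hat\xi^T$, the left side of (17) equals $2\zeta^T\hat\xi-(\zeta^T\hat\xi)^2\le1$. Its $k^2\le\sigma^{2C}$ coefficients lie in $\{0,\pm1\}$, so every ε′-solution satisfies (17).

The quoted theorem therefore applies to the projection onto $Y$ of any ε′-relaxation. If one of them has extension complexity polynomial in $\sigma$, then $2^k$ is polynomial in $\sigma$, and so is $\nu_v(\varepsilon)\le\sigma^C2^k$. ∎

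## 5. Examples

We assume [C1], [C2] and [H] when applying Theorem 1.

EXAMPLE 1. Suppose that two classes have fully polynomial schemes, possibly based on unrelated methods. Then so does the class of sums $v+v'$ of their members on a common box. Indeed, Theorem 1 extracts covers $S$ and $S'$ from the two schemes, and $\{\ell+\ell':\ell\in S,\ \ell'\in S'\}$ covers the sum. In the same way, a scheme for one nonconvex constraint in (5) yields one for any fixed number of them.

EXAMPLE 2. Suppose that the functions in $\mathcal V$ are twice continuously differentiable in the interior of $X$. A fully polynomial scheme can exist only if the ranks of their Hessians are uniformly bounded.

To see this, let a Hessian have rank $k$ at some point. Then $v$ is strongly concave on a small $k$-dimensional ball. On this ball, the set where a given majorant is at most $(1+\varepsilon)v$ has diameter $O(\sqrt\varepsilon)$. Hence $\nu_v(\varepsilon)\ge c_v\varepsilon^{-k/2}$ for some $c_v>0$. Letting $\varepsilon\to0$ in a bound $\nu_v(\varepsilon)\le(L/\varepsilon)^D$ gives $k\le2D$. So, for smooth functions and problem (R), a rank restriction of the kind used in [14, 17] is necessary.

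EXAMPLE 3. Let $a_j>0$ and $\sum_ja_j\le1$, and consider the linear follower

$$\max\Big\{y_0+\sum_ja_jy_j:\ y_0\le1,\ y_j\le x_j,\ y_j\le1-x_j,\ y\ge0\Big\}.$$

Its value function $v(x)=1+\sum_ja_j\min\{x_j,1-x_j\}$ has $2^n$ pieces for every choice of weights. If $N(\varepsilon)$ counts the weights larger than $\varepsilon$, then

$$2^{N(2\varepsilon)}\le\nu_v(\varepsilon)\le2^{N(2\varepsilon/n)}.$$

For the upper bound, replace each term with $a_j\le2\varepsilon/n$ by the constant $a_j/2$. For the lower bound, take two vertices of $X$ that differ in a coordinate with $a_j>2\varepsilon$. No majorant is at most $1+\varepsilon$ at both, since $v>1+\varepsilon$ at their midpoint.

Thus a class of these followers has a fully polynomial scheme exactly when $N(\varepsilon)=O(\log(L/\varepsilon))$. With $L$ polynomial in $n$, this holds for $a_j=2^{-j}$ and fails for $a_j=2^{-\lceil\sqrt j\rceil}/3$. Neither the dimensions nor the exact number of pieces distinguish the two cases.

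## 6. Conclusions

For concave value functions on a box satisfying [C1] and [C2], and under [H], every fully polynomial scheme can be replaced by one that prepares a list of affine majorants without seeing the leader and then solves one linear program for each. For linear followers the list consists of vertices of $W$, and $W$ need not be compact. For approximate linear relaxations, the size of the shortest list decides the matter without [H].

The argument has three limits. It loses a polynomial in the tolerance, so it does not classify schemes that are polynomial only for each fixed $\varepsilon$. It uses the box to control large slopes, and we have not treated other domains. For nonlinear followers it needs the convex constraints $r_i\le v(x^i)$ in (R); for linear followers these are ordinary linear constraints of the leader.
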